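# Dimension-Free First-Order Convergence of Kinetic Langevin Monte Carlo on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Tao constructed a structure-preserving kinetic Langevin sampler on compact Lie groups and bounded its $W_2$ bias by $O(h^{1/2})$, where $h$ is the step size. Their constant is polynomial in the dimension and exponential in the smoothness times the squared diameter. For the same sampler under the same assumptions, we bound the bias by $h$ times the size of the gradient, up to logarithms and a power of the log-Sobolev constant. From a Haar initialization, our bound involves neither the dimension nor the curvature of the group. From an arbitrary initialization, a second bound holds uniformly in time, with an additional dependence on the Ricci curvature and the logarithm of the dimension. A lower bound shows that the linear dependence on both $h$ and the gradient is optimal. The proof tracks relative entropy after heat-kernel smoothing at many scales simultaneously.

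## 1 Introduction

Kinetic Langevin Monte Carlo (KLMC) draws samples by discretizing a diffusion for a position and a momentum. In $\mathbb R^m$ with a Lipschitz gradient, its standard version has bias of order $h\sqrt m$ (Cheng et al., 2018; Zhang et al., 2023). Convexity allows more. Other integrators reach second order for strongly convex potentials (Chen et al., 2026), and the dimension can be replaced by the trace of a Hessian bound (Freund et al., 2022; Zhang et al., 2026). These refinements are unavailable on a compact manifold, where every convex function is constant.

On curved spaces, most guarantees for algorithms concern samplers without momentum (Cheng et al., 2022; Gatmiry and Vempala, 2022; Guan et al., 2025). With momentum, explicit $L^2$ rates are known in continuous time (Eberle and Lörler, 2024). To our knowledge, the best nonasymptotic guarantee for a discrete kinetic sampler on Lie groups remains that of Kong and Tao (2024). They treat an $L$-smooth potential on a compact group of dimension $m$ and diameter $D$. Their stated bias is $O(h^{1/2})$, and their local error estimate contains $m^3$ times a curvature constant. At friction $\gamma=\sqrt L$, the scaling they recommend, their contraction rate contains the factor $e^{-12.5LD^2}$. This paper improves the order in $h$, the dependence on the group, and the rate.

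Several earlier ideas enter our proof.

- Lu (2026) proved entropy decay in Euclidean space by adding an optimal transport corrector to the entropy. Li and Lu (2026a,c) developed this for controlled dynamics and as an evolution variational inequality. Our Lemma 6(c) is a Lie group version of Lu's computation.
- Bou-Rabee (2026) carried that corrector over to a splitting scheme, for strongly convex Euclidean potentials with Lipschitz Hessian and with a dimension-dependent bias.
- Li and Lu (2026b) used a Gaussian coarse-graining that commutes with free kinetic motion to prove entropy decay in continuous time.

The new step here is to use smoothing to control the *discretization* error. The error that smoothing introduces at one scale is absorbed by the entropy dissipated across all scales.

### 1.1 Summary of the main results

Let $F(g)$ be the left-trivialized gradient of the potential $U$. The splitting scheme analyzed by Kong and Tao is

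$$
\xi_{k+1}=a\xi_k-bF(g_k)+\sqrt{1-a^2}\,Z_k,\qquad g_{k+1}=g_k\exp(h\xi_{k+1}), \tag{1}
$$

where $a=e^{-\gamma h}$, $b=(1-a)/\gamma$, and the $Z_k$ are independent with the standard Gaussian law $\mathcal N$ on the Lie algebra. Write $\nu_k=\operatorname{Law}(g_k,\xi_k)$. The target is $\nu_*=\rho_*\otimes\mathcal N$, with $\rho_*\propto e^{-U}$.

We use units in which $L=1$ and denote the log-Sobolev constant of $\rho_*$ by $\kappa$. Compactness makes $\kappa$ finite, so no assumption is added.

**Theorem 1 (Haar initialization, informal version of Thm. 9).** *On every compact connected Lie group,*

$$
W_2(\nu_k,\nu_*)\lesssim \kappa\|F\|_\infty\Big(e^{-ckh/\kappa}+\sqrt{\kappa+kh}\;h\log\tfrac1h\Big).
$$

*Thus $\tilde O(\kappa^{5/2}\|F\|_\infty/\varepsilon)$ steps give accuracy $\varepsilon$, whatever the dimension and curvature.*

**Theorem 2 (Arbitrary initialization, informal version of Thms. 11 and 12).** *Let $\omega$ be the largest Ricci curvature. Then $W_2(\nu_k,\nu_*)$ decays at rate $\tilde\Omega(1/(\kappa+\omega))$, up to a bias of*

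$$
\tilde O\big(\kappa\sqrt{\kappa+\omega}\;\|F\|_{L^2(\rho_*)}\,h\big)
$$

*that is uniform in $k$. The exponents of $h$ and $\|F\|_{L^2(\rho_*)}$ cannot be improved.*

We always have $\|F\|_\infty\le D$ and $\|F\|_{L^2(\rho_*)}\le\min\{D,\sqrt m\}$. We know of no earlier dimension-free first-order bound for KLMC with a general smooth nonconvex potential, even on a flat torus.

## 2 Preliminaries

### 2.1 The group and its metric

Let $\mathsf G$ be a compact connected Lie group with Lie algebra $\mathfrak g$ and Haar probability measure $dg$. As in Kong and Tao, the inner product makes each $\operatorname{ad}_v$ skew-adjoint, so the metric is bi-invariant. Phase space $\mathsf G\times\mathfrak g$ has the product metric.

Let $X_i$ be the left-invariant fields of an orthonormal basis $e_i$. Put $Xf=\sum_i(X_if)e_i$, so that $F=XU$. Unmarked matrix and tensor norms are Hilbert–Schmidt norms. We use the following standard facts (see Milnor, 1976).

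- The geodesics are the curves $ge^{tv}$, and sectional curvature is nonnegative.
- $\operatorname{Ric}(v,v)=\frac14\|\operatorname{ad}_v\|^2$. We set $\omega=\max_{|v|=1}\operatorname{Ric}(v,v)$.
- Each $X_i$ is divergence-free and commutes with $\Delta=\sum_iX_i^2$.
- The Hessian $\nabla^2f$ is the symmetric part of $(X_iX_jf)$, and $\sum_{ij}(X_iX_jf)^2=\|\nabla^2f\|^2+\operatorname{Ric}(Xf,Xf)$.

All velocities below are left-trivialized. If $x_t,y_t$ have velocities $v_t,v'_t$, then $x_ty_t^{-1}$ has speed $|v_t-v'_t|$. Hence

$$
\big|\tfrac{d}{dt}d(x_t,y_t)\big|\le|v_t-v'_t|. \tag{2}
$$

In particular, $\exp$ is $1$-Lipschitz. A smooth curve satisfies $x_{t+\epsilon}=x_t\exp(\epsilon v_t+\frac{\epsilon^2}2\dot v_t+O(\epsilon^3))$. So if $y=x_te^{-z}$ with $|z|=d(x_t,y)$, then

$$
\tfrac12d^2(x_{t+\epsilon},y)\le\tfrac12|z|^2+\epsilon\langle z,v_t\rangle+\tfrac{\epsilon^2}2\big(|v_t|^2+\langle z,\dot v_t\rangle\big)+O(\epsilon^3). \tag{3}
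$$

This remains valid at the cut locus. We integrate such bounds in the usual way: if a continuous $f$ has at every point an upper second-order expansion with second derivative at most $A$, then $f(t)-At^2/2$ is concave.

### 2.2 Assumption on the potential

**Assumption ($L$-smoothness, as in Kong and Tao).** $|F(g)-F(g')|\le L\,d(g,g')$ for all $g,g'\in\mathsf G$.

Multiplying the inner product by $L$ and rescaling time preserves the form of (1). It replaces $(h,\gamma,D,\omega,|F|)$ by $(\sqrt Lh,\ \gamma/\sqrt L,\ \sqrt LD,\ \omega/L,\ |F|/\sqrt L)$. We therefore take $L=1$. **Throughout, $c,C>0$ depend only on the normalized friction $\gamma$.** For $\gamma=1$ they are universal.

Normalize $U$ so that $\rho_*=e^{-U}$, and write $\|F\|_*=\|F\|_{L^2(\rho_*)}$. Then $\|F\|_*^2=\int\Delta U\,d\rho_*\le m$. Also $\|F\|_\infty\le D$, since $F$ has a zero.

Let $\operatorname{FI}(\rho\|\sigma)=\int|X\log(\rho/\sigma)|^2d\rho$. Let $\kappa\ge1$ be any constant for which the first inequality below holds for all $\rho$. The second then follows (Otto and Villani, 2000):

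$$
\operatorname{KL}(\rho\|\rho_*)\le\tfrac\kappa2\operatorname{FI}(\rho\|\rho_*),\qquad W_2^2(\rho,\rho_*)\le2\kappa\operatorname{KL}(\rho\|\rho_*). \tag{4}
$$

**Remark 3 (The worst case).** Since $\operatorname{Ric}\ge0$, Haar measure has log-Sobolev constant at most $CD^2$ (Saloff-Coste, 1994). Integrating along a geodesic from a minimum of $U$ to a maximum gives $\operatorname{osc}U\le D^2/4$. By Holley and Stroock (1987), one can always take $\kappa\le C(1+D^2)e^{D^2/4}$. At $\gamma=1$, our worst-case rate therefore has exponent $D^2/4$ in place of $12.5D^2$.

The intermediate results assume that $U$ is $C^\infty$. Appendix A explains why this loses nothing.

### 2.3 Entropies on phase space

Let $\mu$ be the law of $(g,\xi)$, with position marginal $\rho$ and density $f$ relative to $dg\otimes\mathcal N$. Put $\operatorname{Ent}\rho=\int\rho\log\rho\,dg$ and

$$
\mathcal V(\mu)=\mathbb E\operatorname{KL}(\operatorname{Law}(\xi\mid g)\|\mathcal N),\qquad
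\mathcal E(\mu)=\operatorname{Ent}\rho+\mathcal V(\mu),\qquad
\mathcal I(\mu)=\mathbb E|\nabla_\xi\log f|^2.
$$

Thus $\mathcal E(\mu)=\operatorname{KL}(\mu\|dg\otimes\mathcal N)$. The Gaussian transport and log-Sobolev inequalities give

$$
\mathbb E\big|\mathbb E[\xi\mid g]\big|^2\le\mathbb E\,W_2^2(\operatorname{Law}(\xi\mid g),\mathcal N)\le2\mathcal V(\mu)\le\mathcal I(\mu). \tag{5}
$$

## 3 Smoothing the target by the heat flow

One step of (1) moves the position by about $h\sqrt m$, which is why pathwise error estimates depend on the dimension. Smoothing replaces this quantity by one that depends only on the size of $F$.

Let $P_s=e^{s\Delta}$. Let $w_s$ have the law of the heat kernel from the identity, independently of everything else. For $(g,\xi)\sim\mu$, write $\mu^s=\operatorname{Law}(w_sg,\xi)$. Its position marginal is $\rho^s=P_s\rho$. Left multiplication by $w_s$ commutes with the position update in (1), and this is the main use of the group structure.

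### 3.1 Regularity of the smoothed potential

Set $\bar s=1/12$ and define

$$
U_s=-\log\rho_*^s,\quad F_s=XU_s,\quad (J_s)_{ij}=X_iF_{s,j},\quad Q_sf=\frac{P_s(f\rho_*)}{P_s\rho_*},\quad q_s=(Q_s|F|^2)^{1/2}.
$$

**Lemma 4 (Smoothed potential).** *For $0\le s\le\bar s$ and every probability measure $\rho$:*

*(a) $\|J_s\|_{op}\le2$ and $\|\operatorname{ad}_F\|_{op}\le2$.*

*(b) $|F_s|^2+s\|J_s\|^2+\frac{s^2}2\|XJ_s\|^2\le q_s^2$ pointwise.*

*(c) $q_s\le\|F\|_\infty$ and $\|q_s\|_{L^2(\rho^s)}\le\|F\|_*+2W_2(\rho,\rho_*)$.*

*(d) $\nabla^2\log\rho^s\succeq-\frac1{2s}I$ for $s>0$.*

Part (d) is a case of the matrix Harnack inequality of Hamilton (1993).

### 3.2 Comparison between scales

Put $H^s(\rho)=\operatorname{KL}(\rho^s\|\rho_*^s)$. Since $\partial_sH^s=-\operatorname{FI}(\rho^s\|\rho_*^s)$,

$$
\beta_{s,S}(\rho):=\int_s^S\operatorname{FI}(\rho^r\|\rho_*^r)^{1/2}dr\le\sqrt{(S-s)\big(H^s(\rho)-H^S(\rho)\big)}. \tag{6}
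$$

Lu's corrector uses transport to the target and relies on convexity. We instead transport to the result of one proximal step in the sense of Jordan, Kinderlehrer and Otto (1998). Define

$$
\Phi_s(\rho')=\min_\sigma\Big\{\tfrac14\operatorname{KL}(\sigma\|\rho_*^s)+\tfrac12W_2^2(\rho',\sigma)\Big\},\qquad \Gamma^s(\rho)=H^s(\rho)-4\Phi_s(\rho^s).
$$

The minimum is attained by compactness and lower semicontinuity.

**Lemma 5 (Changing scale).** *Let $0\le s\le S\le\bar s$ and $g\sim\rho$.*

*(a) There is a $\sigma$ with $\operatorname{KL}(\sigma\|\rho_*^s)=H^S(\rho)$ and $W_2(\rho^s,\sigma)\le e^{1/6}\beta_{s,S}(\rho)$.*

*(b) $\|\mathbb E[F(g)\mid w_sg]-F_s(w_sg)\|_{L^2}\le4\beta_{0,s}(\rho)$.*

*(c) If $0<s\le\bar s/2$, then $H^s-H^{\bar s}\le2\Gamma^s$ and $H^s\le C\kappa\Gamma^s$.*

## 4 Convergence of the sampler in discrete time

We estimate the error of one position update, build a Lyapunov function at one scale, and then sum over scales. Write $\ell=\log(1/h)$.

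### 4.1 A perturbed sampler

To treat arbitrary initial laws later, we allow an additional force:

$$
\xi_{k+1}=a\xi_k-b\big(F(g_k)+u_k\big)+\sqrt{1-a^2}\,Z_k,\qquad g_{k+1}=g_ke^{h\xi_{k+1}}. \tag{7}
$$

Here $\xi_0\sim\mathcal N$, each $u_k$ is bounded, and $Z_k$ is independent of $(g_k,\xi_k,u_k)$. Each step has two parts.

- The *kick* freezes $g_k$ and runs $d\xi=-(\gamma\xi+F(g_k)+u_k)\,dr+\sqrt{2\gamma}\,dB_r$ for $r\in[0,h]$. We call its solution $\xi_{k,r}$.
- The *flight* freezes the momentum and moves the position along a geodesic.

The *orbit up to step $n$* consists of the laws of $(g_k,\xi_{k,r})$ for $0\le k<n$ and of $(g_ke^{-r\xi_k},\xi_k)$ for $0\le k\le n$, with $r\in[0,h]$. We call $M<\infty$ a *budget* if every $\mu$ in the orbit, with position marginal $\rho$, satisfies

$$
\operatorname{KL}(\mu\|\nu_*)\le M,\qquad \int q_s^2\,d\rho^s\le M\quad(0\le s\le\bar s). \tag{8}
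$$

A budget need not be small, so crude estimates suffice to find one. Flights preserve $dg\otimes\mathcal N$ and are invertible, so they conserve $\mathcal E$. An unforced kick also preserves $dg\otimes\mathcal N$. Adding a force $v$ changes its Gaussian kernel by relative entropy $\tanh(\gamma r/2)|v|^2/(2\gamma^2)\le r|v|^2/(4\gamma)$. The chain rule therefore gives, throughout the orbit,

$$
\mathcal E(\mu)\le\mathcal E(\nu_0)+\frac h{4\gamma}\sum_{k<n}\mathbb E|F(g_k)+u_k|^2. \tag{9}
$$

Write $K^s(\mu)=\operatorname{KL}(\mu^s\|\nu_*^s)\le M$ and $K^s_k=K^s(\nu_k)$. The discretization error at scale $s$ will be of order $\Theta_s:=h^2M/s$.

### 4.2 Quantification of the error of a flight

**Lemma 6 (One flight).** *Let $h^2\le s\le\bar s$. Let $(x_t,\xi)=(x_0e^{t\xi},\xi)$, $0\le t\le h$, be a flight of the orbit, multiplied on the left by $w_s$. Put $\rho_t=\operatorname{Law}(x_t)$, $\mathcal V_t=\mathcal V(\operatorname{Law}(x_t,\xi))$, $\bar{\mathcal V}=\sup_t\mathcal V_t$ and $p(t)=\mathbb E\langle F_s(x_t),\xi\rangle$.*

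*(a) For all $t,t'$, we have $|\sqrt{\mathcal V_t}-\sqrt{\mathcal V_{t'}}|\le C\sqrt{\Theta_s}$ and $W_2(\rho_t,\rho_{t'})\le h\sqrt{2\bar{\mathcal V}}$.*

*(b) The change in potential energy satisfies*

$$
\Big|\mathbb EU_s(x_h)-\mathbb EU_s(x_0)-\tfrac h2\big(p(0)+p(h)\big)\Big|\le Ch\sqrt{\Theta_s\bar{\mathcal V}}+Ch^2\bar{\mathcal V}.
$$

*(c) Let $\operatorname{Ent}\sigma<\infty$, and let $x\mapsto xe^{-X\psi(x)}$ be the optimal map from $\rho_t$ to $\sigma$. Then*

$$
\tfrac12W_2^2(\rho_{t'},\sigma)\le\tfrac12W_2^2(\rho_t,\sigma)+(t'-t)\,\mathbb E\langle X\psi(x_t),\xi\rangle+\tfrac{(t'-t)^2}2\big(\operatorname{Ent}\sigma-\operatorname{Ent}\rho_t+3\bar{\mathcal V}\big).
$$

### 4.3 Error propagation at one scale

The smoothed chain is driven by a conditional average of the true force. Its deviation from $F_s$, and the entropy held between scales $s$ and $\bar s$, are measured by

$$
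\mathsf e^s_k=\sup_r\big\|\mathbb E[F(g_k)+u_k\mid w_sg_k,\xi_{k,r}]-F_s(w_sg_k)\big\|_{L^2},\qquad
\Pi^s_k=\sup_r\,(K^s-K^{\bar s})\big(\operatorname{Law}(g_k,\xi_{k,r})\big).
$$

**Lemma 7 (Lyapunov function at one scale).** *Let $h\le c$ and $h^2\le s\le\bar s/2$. There are numbers $\mathcal L_0^s,\dots,\mathcal L^s_n$ with $|\mathcal L^s_k-K^s_k|\le\frac12K^s_k+C\Theta_s$ and*

$$
\mathcal L^s_{k+1}\le(1-ch/\kappa)\,\mathcal L^s_k-ch\,\Pi^s_k+Ch\big((\mathsf e^s_k)^2+\Theta_s\big).
$$

### 4.4 Summation over scales

Lemma 5(b) bounds $\mathsf e_k^s$ by a combination of the $\Pi_k^{s'}$, and Lemma 7 dissipates exactly these quantities. Weighting scale $s$ proportionally to $s$ lets the dissipation absorb the force errors. The same weights offset the factor $1/s$ in $\Theta_s$.

**Theorem 8 (Error of the perturbed sampler).** *Let $h\le c$, and let $M$ be a budget for (7) up to step $n$. For all $k\le n$,*

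$$
W_2^2(\nu_k,\nu_*)\le C\kappa\Big(e^{-ckh/\kappa}\operatorname{KL}(\nu_0\|\nu_*)+h\sum_{j<k}e^{-c(k-j)h/\kappa}\,\mathbb E|u_j|^2\Big)+C\kappa^2h^2\ell^2M.
$$

### 4.5 Global error bounds in $W_2$

From a Haar start, (9) supplies a budget directly.

**Theorem 9 (Haar initialization).** *Run (1) from $\nu_0=dg\otimes\mathcal N$ with $h\le c$. For every $k\ge0$,*

$$
W_2(\nu_k,\nu_*)\le C\kappa\|F\|_\infty\Big(e^{-ckh/\kappa}+\sqrt{\kappa+kh}\;h\ell\Big).
$$

For $0<\varepsilon\le\|F\|_\infty$, put $\Lambda=\log(2+\kappa\|F\|_\infty/\varepsilon)$. Take $kh\asymp\kappa\Lambda$ and $h\asymp\varepsilon/(\kappa^{3/2}\Lambda^{3/2}\|F\|_\infty)$, with suitable constants. Accuracy $\varepsilon$ is then reached in $O((\kappa\Lambda)^{5/2}\|F\|_\infty/\varepsilon)$ steps.

For other initial laws, we start a second chain at $\nu_*$ and pull it toward the first with a spring. This is an asymptotic coupling in the sense of Hairer et al. (2011). A related device is the shifted process of Altschuler et al. (2025).

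**Lemma 10 (Tracking).** *Let $\delta>0$, $R=1+9/\gamma+\sqrt{8\omega\log(2+m\omega D^2/\delta^2)}$ and $h\le c/R^2$. Run (1) from a law $\nu_0$ with finite second moment. There is a chain $(\hat g_k,\hat\xi_k)$ of the form (7), started from $\nu_*$, with $|u_k|\le2d(g_k,\hat g_k)$ and*

$$
\mathbb E\big[d^2(g_k,\hat g_k)+|\xi_k-\hat\xi_k|^2\big]\le C\big(e^{-ckh/R^2}W_2^2(\nu_0,\nu_*)+\delta^2\big).
$$

Applying Thm. 8 to the second chain, and restarting it periodically, removes the growth in time.

**Theorem 11 (Arbitrary initialization, uniformly in time).** *Let $\delta>0$ and*

$$
T=\big(\kappa+\omega\log(2+m\omega D^2/\delta^2)\big)\log(3\kappa).
$$

*Suppose $h\le c$ and $h\ell\le c\,\kappa^{-3/2}T^{-1}$. For every $\nu_0$ with finite second moment and every $k\ge0$, the sampler (1) satisfies*

$$
W_2(\nu_k,\nu_*)\le C\kappa\Big(e^{-ckh/T}\,W_2(\nu_0,\nu_*)+\sqrt T\,\|F\|_*\,h\ell+\delta\Big).
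$$

For nonconstant $U$, the choice $\delta=h\|F\|_*$ gives the upper bound in Thm. 2. On a torus, $\omega=0$ and one may let $\delta\to0$.

## 5 A lower bound and an example

**Theorem 12 (First order is optimal).** *Let $U$ be nonconstant, and let $\nu_0$ have finite second moment. For every $k_0\ge0$,*

$$
\max_{k_0\le k\le k_0+\lceil1/h\rceil}W_2(\nu_k,\nu_*)\ge(1-o(1))\,\frac{h\,\|F\|_*^2}{6\sqrt{m+\|F\|_\infty^2}}\qquad(h\to0).
$$

*The $o(1)$ does not depend on $\nu_0$, $k_0$ or $\gamma$. It is unchanged when $(\mathsf G,U)$ is replaced by $\mathsf G^N$ with the potential $\sum_{i\le N}U(g^{(i)})$.*

On these products, $L$, $\kappa$ and $\omega$ stay fixed, while $\|F\|_*$, $\|F\|_\infty$ and the lower bound all grow like $\sqrt N$. So Thms. 9 and 11 are sharp in the step size and in the gradient, up to logarithms. The lower bound concerns the joint law of position and momentum, as does the theorem of Kong and Tao. We do not claim that the logarithms or the powers of $\kappa$ are optimal.

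As an example, take $\mathsf{SO}(n)$ with $n\ge3$ and the Frobenius inner product, so that $\operatorname{Ric}=(n-2)/4$. Let $U(g)=-\operatorname{tr}(Ag)$, where $A$ has rank $r$ and $\|A\|_{op}\le L:=(n-2)/8$. Then $F$ is $L$-Lipschitz and $|F|\le L\sqrt r$. After normalization, the Bakry–Émery criterion gives $\kappa=1$. Thm. 9 guarantees accuracy $\varepsilon$ in $\tilde O(\sqrt{nr}/\varepsilon)$ steps. Here $LD^2\asymp n^2$, so the earlier contraction rate at $\gamma=\sqrt L$ is $e^{-\Omega(n^2)}$.

## Appendix A. Details for Secs. 2 and 3

**Reduction to smooth potentials.** The gradient of $P_\epsilon U$ is $P_\epsilon F$. It is $1$-Lipschitz and converges uniformly to $F$. By Holley–Stroock, the corresponding targets have log-Sobolev constants tending to $\kappa$. By (2) and synchronous coupling, the law at each fixed step converges in $W_2$, and so does the target. Hence Thms. 9 and 11 pass to the limit. The proof of Thm. 12 needs no extra smoothness.

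**Proof of Lemma 4.** Put $\mathcal A_s=\Delta-2\sum_iF_{s,i}X_i$ and $\square=\partial_s-\mathcal A_s$. Differentiating the quotient that defines $Q_s$ gives $\square Q_sf=0$. By the maximum principle, $\square f_s\le0$ implies $f_s\le Q_sf_0$. Since $X_i$ commutes with $P_s$, we have $F_s=Q_sF$, and so $\square F_s=0$.

We drop the index $s$ from $J$. Skew-adjointness gives

$$
\langle[e_j,F_s],e_i\rangle=-\langle F_s,[e_j,e_i]\rangle=J_{ij}-J_{ji}. \tag{10}
$$

Moreover $X_j\mathcal A_sf=\mathcal A_sX_jf-2\sum_iJ_{ji}X_if-2\langle[e_j,F_s],Xf\rangle$. Combining the two identities,

$$
\square Xf=X\square f-2J^\top Xf,\qquad\text{and in particular}\qquad\square J=-2J^\top J. \tag{11}
$$

(a) Let $\lambda(s)=\max_g\|J_s(g)\|_{op}$, so $\lambda(0)\le1$. Apply the maximum principle to $u^\top Jv$ for fixed unit vectors $u,v$. This gives $\lambda(s)\le1+2\int_0^s\lambda^2$, hence $\lambda(s)\le(1-2s)^{-1}\le2$. The bound on $\operatorname{ad}_F$ is (10) at $s=0$.

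(b) We use $\square|f|^2=2\langle f,\square f\rangle-2\|Xf\|^2$. By (11) and (a), $\|\square J\|\le4\|J\|$ and $\|\square XJ\|\le12\|XJ\|$. Therefore

$$
\square|F_s|^2=-2\|J\|^2,\qquad\square\|J\|^2\le8\|J\|^2-2\|XJ\|^2,\qquad\square\|XJ\|^2\le24\|XJ\|^2.
$$

Applying $\square$ to the left side of (b) gives at most $(8s-1)\|J\|^2+s(12s-1)\|XJ\|^2\le0$. Its initial value is $|F|^2$, so (b) follows.

(c) The first bound holds because $Q_s$ is a Markov operator. By (11), $\square\sqrt{|XQ_sf|^2+\epsilon}\le4\sqrt{|XQ_sf|^2+\epsilon}$ for every $\epsilon>0$. Hence $|XQ_sf|\le e^{4s}Q_s|Xf|$. Taking $f=|F|^2$ yields $|Xq_s^2|\le2e^{1/3}q_s$, so $q_s$ is $2$-Lipschitz. Now use $\|q_s\|_{L^2(\rho_*^s)}=\|F\|_*$ and $W_2(\rho^s,\rho_*^s)\le W_2(\rho,\rho_*)$.

(d) Identity (11) holds for any smooth initial potential, so apply it to $-\log\rho^\epsilon$. For a unit vector $v$, we get $\square(v^\top Jv)=-2|Jv|^2\le-2(v^\top Jv)^2$. Comparison with $1/(2s)$, followed by $\epsilon\to0$, proves the claim. ∎

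**Proof of Lemma 5.** (a) We use the heat flow transport of Kim and Milman (2012). The measures $\rho_*^r$ are transported by the velocity field $F_r$. The measures $\rho^r$ are transported by $F_r-X\log(\rho^r/\rho_*^r)$.

Start both flows at time $S$ from the same point with law $\rho^S$, and run them backward to time $s>0$. The second flow ends with law $\rho^s$. Let $\sigma$ be the final law of the first. That flow is a diffeomorphism taking $\rho_*^S$ to $\rho_*^s$, so $\operatorname{KL}(\sigma\|\rho_*^s)=H^S$. By (2), Lemma 4(a), and the Gronwall and Minkowski inequalities, the endpoints are at $L^2$ distance at most $e^{2S}\beta_{s,S}$. The case $s=0$ follows by a limit.

(b) The conditional expectation at scale $r$ is $\bar F_r=P_r(F\rho)/\rho^r$. It solves $\partial_r\bar F_r=\bar{\mathcal A}_r\bar F_r$, where $\bar{\mathcal A}_r=\Delta+2\langle X\log\rho^r,X\rangle$. Thus $y_r=\bar F_r-F_r$ satisfies

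$$
(\partial_r-\bar{\mathcal A}_r)y_r=2J_r^\top X\log(\rho^r/\rho_*^r).
$$

Integration by parts gives $\frac d{dr}\int f_r\,d\rho^r=\int(\partial_r-\bar{\mathcal A}_r)f_r\,d\rho^r$. With $f_r=|y_r|^2$, this yields

$$
\tfrac d{dr}\|y_r\|^2_{L^2(\rho^r)}\le8\|y_r\|_{L^2(\rho^r)}\operatorname{FI}(\rho^r\|\rho_*^r)^{1/2}.
$$

As $r\to0$, we have $\|y_r\|_{L^2(\rho^r)}\le\|F(g)-F_r(w_rg)\|_{L^2}\to0$. Integrating proves (b).

(c) Insert the measure from (a), with $S=\bar s$, into the definition of $\Phi_s$. Since $2e^{1/3}\bar s\le\frac12$, inequality (6) gives $4\Phi_s(\rho^s)\le H^{\bar s}+\frac12(H^s-H^{\bar s})$. This is the first claim.

The flow from $\rho_*$ to $\rho_*^r$ is $e^{2r}$-Lipschitz, so $\rho_*^r$ has log-Sobolev constant at most $2\kappa$. Hence $\partial_rH^r\le-H^r/\kappa$, and $H^{\bar s}\le e^{-1/(24\kappa)}H^s$. The second claim follows from the first. ∎

## Appendix B. Proof of Thm. 8

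### B.1 The flight

**Proof of Lemma 6.** Let $j_t$ and $\Sigma_t$ be the mean and covariance of $\xi$ given $x_t$. The momentum is a Gaussian plus a bounded variable, and the heat kernel is smooth and positive. So $\rho_t>0$, $j_t$ and $\Sigma_t$ are smooth in $(t,x)$. Differentiating $\mathbb Ef(x_t)$ and $\mathbb E[f(x_t)\xi]$ gives

$$
\partial_t\rho+\sum_iX_i(\rho j_i)=0,\qquad\rho\Big(\partial_tj_l+\sum_ij_iX_ij_l\Big)=-\sum_iX_i(\rho\Sigma_{il}). \tag{12}
$$

(a) Let $\rho$ be an unsmoothed position marginal of the orbit. By convexity of Fisher information, $\operatorname{FI}(\rho^r\|dg)$ is nonincreasing in $r$. Hence (8) and Lemma 4(b) give

$$
s\operatorname{FI}(\rho^s\|dg)\le2\int_0^s\Big(\operatorname{FI}(\rho^r\|\rho_*^r)+\int|F_r|^2d\rho^r\Big)dr\le3M. \tag{13}
$$

The sum $\operatorname{Ent}\rho_t+\mathcal V_t$ is constant along the flight. By (12), (13) and (5),

$$
|\mathcal V_t'|=\Big|\int\langle X\log\rho_t,j_t\rangle\,d\rho_t\Big|\le\sqrt{6M\mathcal V_t/s}.
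$$

This proves the first bound. The second follows by transporting along $j_t$, whose $L^2(\rho_t)$ norm is at most $\sqrt{2\mathcal V_t}$.

(b) The quantity to be estimated equals $\int_0^h(\frac h2-t)p'(t)\,dt$, and

$$
p'(t)=\mathbb E\big[\xi^\top J_s(x_t)\xi-\operatorname{tr}J_s(x_t)\big]+\int\Delta U_s\,d\rho_t.
$$

By (5), we may write $\xi=\zeta+y$, where $\zeta\sim\mathcal N$ is independent of $x_t$ and $\mathbb E|y|^2\le2\mathcal V_t$. The first term of $p'$ is then $\mathbb E[y^\top(J_s+J_s^\top)\zeta+y^\top J_sy]$. By Lemma 4(a,b), its absolute value is at most $C\sqrt{M\bar{\mathcal V}/s}+4\bar{\mathcal V}$. Its contribution is therefore within the claimed bound.

For the second term, we use the integrated Bochner identity for the weight $\rho_t$:

$$
\int\big(\Delta f+\langle X\log\rho_t,Xf\rangle\big)^2d\rho_t=\int\Big(\sum_{ij}(X_iX_jf)^2-\nabla^2\log\rho_t(Xf,Xf)\Big)d\rho_t.
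$$

Sum it over the components of $F_s$. Lemma 4(a,b,d) and (13) give

$$
\|\Delta F_s\|_{L^2(\rho_t)}\le\Big(\int\big(\|XJ_s\|^2+\tfrac1{2s}\|J_s\|^2\big)d\rho_t\Big)^{1/2}+2\sqrt{3M/s}\le C\sqrt M/s.
$$

Consequently

$$
\Big|\frac d{dt}\int\Delta U_s\,d\rho_t\Big|=\Big|\int\langle\Delta F_s,j_t\rangle\,d\rho_t\Big|\le C\sqrt{M\bar{\mathcal V}}/s.
$$

The weight $\frac h2-t$ has integral zero, so the second term contributes at most $Ch^3\sqrt{M\bar{\mathcal V}}/s$. Since $h^2\le s$, this is at most $Ch\sqrt{\Theta_s\bar{\mathcal V}}$.

(c) We use the following facts from Cordero-Erausquin et al. (2001, Secs. 3 and 4). The optimal map is $\mathsf T(x)=xe^{-X\psi(x)}$ with $\psi$ semiconcave. For $\rho_t$-almost every $x$,

$$
\rho_t(x)=\sigma(\mathsf Tx)\det\big[\mathsf Y(\mathsf H-\nabla^2\psi)\big],\qquad\mathsf H-\nabla^2\psi\succ0.
$$

Here $\mathsf Y$ is the differential of the exponential map, $\mathsf H$ is the Hessian of $\frac12d^2(\cdot,\mathsf Tx)$, and $\nabla^2\psi$ is the Alexandrov Hessian. By (2) and (3), $|\det\mathsf Y|\le1$ and $\mathsf H\preceq I$. Therefore $\mathsf N=I-\nabla^2\psi$ is positive definite and

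$$
\int\log\det\mathsf N\,d\rho_t\ge\operatorname{Ent}\rho_t-\operatorname{Ent}\sigma. \tag{14}
$$

Move each $x$ along the flow of $j$ for time $\epsilon$, keeping $\mathsf Tx$ fixed. By (3) and (12), this gives an upper expansion of $\frac12W_2^2(\rho_{t+\epsilon},\sigma)$. Its first derivative is $\mathbb E\langle X\psi(x_t),\xi\rangle$. Its second derivative is

$$
\int|j_t|^2d\rho_t-\sum_{il}\int X_l\psi\,X_i(\rho_t\Sigma_{il})\,dg\le\int\big(|j_t|^2+\operatorname{tr}\Sigma_t-\operatorname{tr}(\Sigma_t\mathsf N)\big)d\rho_t.
$$

The inequality holds because the singular part of the Hessian of a semiconcave function is nonpositive.

We have $\operatorname{tr}(\Sigma_t\mathsf N)\ge m+\log\det\Sigma_t+\log\det\mathsf N$. Gaussians maximize entropy at fixed covariance, so

$$
\int\big(|j_t|^2+\operatorname{tr}\Sigma_t-m-\log\det\Sigma_t\big)d\rho_t\le2\mathcal V_t.
$$

With (14), the second derivative is at most $2\mathcal V_t+\operatorname{Ent}\sigma-\operatorname{Ent}\rho_t$. The same bound holds at every time $\tau$ of the flight, and $\operatorname{Ent}\rho_\tau\ge\operatorname{Ent}\rho_t-\bar{\mathcal V}$. Integrating as in Sec. 2.1 proves (c). ∎

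### B.2 The Lyapunov function

**Proof of Lemma 7.** We fix $s$ and drop it from $K_k,\mathsf e_k,\Pi_k,\Theta$. Put

$$
x_k=w_sg_k,\quad\rho_k=\operatorname{Law}(x_k),\quad p_k=\mathbb E\langle F_s(x_k),\xi_k\rangle,\quad\Gamma_k=\Gamma^s(\operatorname{Law}g_k),\quad\Upsilon_k=\mathsf e_k^2+\Theta,
$$

with $g_{-1}=g_0e^{-h\xi_0}$. The functionals $\mathcal V$ and $\mathcal I$ are evaluated on smoothed laws. Let $I_k$ be the time average of $\mathcal I$ over the $k$-th kick. Let $\bar{\mathcal V}_k$ be the supremum of $\mathcal V$ over that kick and the two adjacent flights.

**Entropy during the kick.** Let $f_r$ be the density of $(x_k,\xi_{k,r})$ relative to $dg\otimes\mathcal N$. It solves the Ornstein–Uhlenbeck Fokker–Planck equation with the additional bounded drift

$$
-\mathbb E[F(g_k)+u_k\mid x_k,\xi_{k,r}]=-F_s(x_k)-y_r,\qquad\|y_r\|_{L^2}\le\mathsf e_k.
$$

Put $p(r)=\mathbb E\langle F_s(x_k),\xi_{k,r}\rangle$. The entropy dissipation identity and Gaussian integration by parts give

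$$
\tfrac d{dr}\mathcal V=-\gamma\mathcal I-p(r)-\mathbb E\langle y_r,\nabla_\xi\log f_r\rangle. \tag{15}
$$

By (5), $|p|\le\sqrt{2M\mathcal V}\le\sqrt{M\mathcal I}$, and the time average of $\mathcal V$ is at most $I_k/2$. By (15), the oscillation of $\mathcal V$ over the kick is at most $\gamma hI_k+h\sqrt{I_k}(\sqrt M+\mathsf e_k)$. Together with Lemma 6(a), this gives

$$
\bar{\mathcal V}_k\le C(I_k+\Upsilon_k). \tag{16}
$$

Next, $p'=-\gamma p-\mathbb E\langle F_s(x_k),F(g_k)+u_k\rangle$. The last expectation does not depend on $r$, and its absolute value is at most $M+\sqrt M\mathsf e_k$. Hence $|p''|=\gamma|p'|\le C(M+\mathsf e_k^2)$. The trapezoidal rule therefore computes $\int_0^hp\,dr$ with error at most $Ch\Upsilon_k$.

**Entropy over a full step.** We have $K^s(\mu)=\mathcal E(\mu^s)+\int U_s\,d\rho^s$. The kick changes only $\mathcal V$, and the flight conserves $\mathcal E$. Add the integral of (15) to Lemma 6(b). The value of $p$ at the end of the kick appears with opposite signs and cancels. Using (16), Young's inequality and $h\le c$, we obtain

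$$
\big(K_{k+1}-\tfrac h2p_{k+1}\big)-\big(K_k-\tfrac h2p_k\big)\le-\tfrac\gamma2hI_k+Ch\Upsilon_k. \tag{17}
$$

**The corrector.** Put $\varphi_k=\Phi_s(\rho_k)$ and $\mathcal C_k=(\varphi_k-a\varphi_{k-1})/h$. Then

$$
h(\mathcal C_{k+1}-\mathcal C_k)=(\varphi_{k+1}-\varphi_k)+a(\varphi_{k-1}-\varphi_k).
$$

Let $\sigma$ attain $\varphi_k$. Let $\psi$ be the transport potential from $\rho_k$ to $\sigma$, and put $W=W_2(\rho_k,\sigma)$. Use $\sigma$ as a competitor for $\varphi_{k\pm1}$, and apply Lemma 6(c) to both adjacent flights. With $b'=h(1+a)/2$,

$$
\mathcal C_{k+1}-\mathcal C_k\le\mathbb E\langle X\psi(x_k),\xi_{k+1}-a\xi_k\rangle+b'\big(\operatorname{Ent}\sigma-\operatorname{Ent}\rho_k+3\bar{\mathcal V}_k\big).
$$

By (7) and $|b-b'|\le Ch^3$, the first term is at most

$$
-b'\int\langle X\psi,F_s\rangle\,d\rho_k+hW\mathsf e_k+Ch^3W\sqrt M.
$$

Since $\nabla^2U_s\succeq-2I$,

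$$
\operatorname{Ent}\sigma-\operatorname{Ent}\rho_k-\int\langle X\psi,F_s\rangle\,d\rho_k\le\operatorname{KL}(\sigma\|\rho_*^s)-\operatorname{KL}(\rho_k\|\rho_*^s)+W^2=-\Gamma_k-W^2.
$$

We have $h/2\le b'\le h$, so $-b'W^2$ absorbs the terms linear in $W$. With (16),

$$
\mathcal C_{k+1}-\mathcal C_k\le-\tfrac h2\Gamma_k+Ch(I_k+\Upsilon_k). \tag{18}
$$

**Combination.** The functional $\sqrt{2\Phi_s}$ is $1$-Lipschitz in $W_2$, and $4\varphi_k\le K_k$. Lemma 6(a) gives $W_2(\rho_{k-1},\rho_k)\le Ch\sqrt{K_k+\Theta}$. It follows that $|\mathcal C_k|\le C(K_k+\Theta)$. Also $\frac h2|p_k|\le h\sqrt{MK_k}\le\frac14K_k+\Theta$.

Define

$$
\mathcal L_k=K_k-\tfrac h2p_k+\theta\,\mathcal C_k,
$$

where $\theta>0$ is small and depends only on $\gamma$. Then $|\mathcal L_k-K_k|\le\frac12K_k+C\Theta$. By (17) and (18),

$$
\mathcal L_{k+1}-\mathcal L_k\le-ch(I_k+\Gamma_k)+Ch\Upsilon_k.
$$

Finally, $K^s=H^s+\mathcal V$. Lemma 5(c) and (16) therefore give

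$$
\Pi_k\le2\Gamma_k+\bar{\mathcal V}_k\le C(I_k+\Gamma_k+\Upsilon_k),\qquad\mathcal L_k\le C\kappa(I_k+\Gamma_k+\Upsilon_k).
$$

Substituting these two bounds proves the lemma. ∎

### B.3 The sum over scales

**Proof of Thm. 8.** Let $S=c_1/\ell$, where the small constant $c_1$ is fixed below. Put $s_i=4^{-i}S$ for $0\le i\le i_*$, where $h^2\le s_{i_*}<4h^2$. For $h\le c$, we have $i_*+1\le2\ell$.

For $\mu$ in the orbit, let $\rho_\xi$ be the conditional law of the position given $\xi$. Put $B(\mu)^2=\mathbb E\,\beta_{0,S}(\rho_\xi)^2$. The chain rule gives $K^s(\mu)=\operatorname{KL}(\operatorname{Law}\xi\|\mathcal N)+\mathbb EH^s(\rho_\xi)$. Applying (6) on each interval, and then Minkowski's inequality, we get

$$
B(\mu)\le2h\sqrt M+\sum_{i=1}^{i_*}\sqrt{3s_i\,(K^{s_i}-K^{s_{i-1}})(\mu)}.
$$

Cauchy–Schwarz and the monotonicity of $K^s$ in $s$ yield

$$
B(\mu)^2\le8h^2M+12c_1\sum_i4^{-i}(K^{s_i}-K^{\bar s})(\mu). \tag{19}
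$$

Apply Lemma 5(b) conditionally on $\xi_{k,r}$. For every $s\le S$, (19) gives

$$
(\mathsf e_k^s)^2\le2\,\mathbb E|u_k|^2+Ch^2M+Cc_1\sum_i4^{-i}\Pi_k^{s_i}.
$$

Multiply the inequality of Lemma 7 at scale $s_i$ by $4^{-i}$ and sum. Fix $c_1$ so small that the terms $-ch\Pi_k^{s_i}$ absorb the last sum above. Since $\sum_i4^{-i}\Theta_{s_i}=(i_*+1)h^2M/S\le Ch^2\ell^2M$, the sum $\mathbb L_k=\sum_i4^{-i}\mathcal L_k^{s_i}$ satisfies

$$
\mathbb L_{k+1}\le(1-ch/\kappa)\,\mathbb L_k+Ch\big(\mathbb E|u_k|^2+h^2\ell^2M\big).
$$

Iterate this, and compare $\mathbb L_k$ with $\mathbb K_k=\sum_i4^{-i}K_k^{s_i}$. Since $K_0^s\le\operatorname{KL}(\nu_0\|\nu_*)$,

$$
\mathbb K_k\le Ce^{-ckh/\kappa}\operatorname{KL}(\nu_0\|\nu_*)+Ch\sum_{j<k}e^{-c(k-j)h/\kappa}\,\mathbb E|u_j|^2+C\kappa h^2\ell^2M. \tag{20}
$$

It remains to remove the smoothing. Lemma 5(a) with $s=0$, together with (4), gives

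$$
W_2(\rho_\xi,\rho_*)\le2\beta_{0,S}(\rho_\xi)+\sqrt{2\kappa H^S(\rho_\xi)}.
$$

Transport $\nu_k$ first to $\rho_*\otimes\operatorname{Law}(\xi_k)$ by this bound, and then to $\nu_*$ by the Gaussian transport inequality. With (19),

$$
W_2^2(\nu_k,\nu_*)\le C\kappa K_k^S+CB(\nu_k)^2\le C\kappa\,\mathbb K_k+Ch^2M.
$$

Now apply (20). ∎

## Appendix C. Proofs of Thm. 9, Lemma 10 and Thm. 11

**Proof of Thm. 9.** Let $\mu$ belong to the orbit up to step $k$, and put $K=\operatorname{KL}(\mu\|\nu_*)=\mathcal E(\mu)+\int U\,d\rho$. By (9), $\mathcal E(\mu)\le kh\|F\|_\infty^2/(4\gamma)$. Since $\int U\,d\rho_*=-\operatorname{Ent}\rho_*\le0$, inequality (4) gives

$$
\int U\,d\rho\le\|F\|_\infty\sqrt{2\kappa K}\le\kappa\|F\|_\infty^2+K/2.
$$

With Lemma 4(c), this shows that $M=C(\kappa+kh)\|F\|_\infty^2$ is a budget. It also shows that $\operatorname{KL}(\nu_0\|\nu_*)\le2\kappa\|F\|_\infty^2$. Apply Thm. 8 with $u=0$. ∎

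**Proof of Lemma 10.** Couple $(\hat g_0,\hat\xi_0)\sim\nu_*$ optimally with $(g_0,\xi_0)$, and use the same noise in both chains. Choose $z_k$ measurably so that $\hat g_k=g_ke^{z_k}$ and $|z_k|=d(g_k,\hat g_k)$. Set

$$
u_k=F(g_k)-F(\hat g_k)+z_k.
$$

Then $|u_k|\le2|z_k|$, and $\eta_k=\hat\xi_k-\xi_k$ obeys $\eta_{k+1}=\eta_k-b(\gamma\eta_k+z_k)$.

**Size of the brackets.** We can write

$$
\hat\xi_k=\zeta_k-b\sum_{j<k}a^{k-1-j}\big(F(g_j)+z_j\big),\qquad\zeta_k\sim\mathcal N.
$$

The differential of $\exp$ at $v$ is singular when $\|\operatorname{ad}_v\|_{op}=2\pi$. A minimizing geodesic has no interior conjugate point, so $\|\operatorname{ad}_{z_j}\|_{op}\le2\pi$. With Lemma 4(a), this gives $\|\operatorname{ad}_{\hat\xi_k}\|_{op}\le\|\operatorname{ad}_{\zeta_k}\|_{op}+9/\gamma$.

For Hermitian $m\times m$ matrices $A_i$ with $v=\|\sum_iA_i^2\|_{op}$, Tropp (2012, Thm. 4.1) proves $\mathbb P(\|\sum_i\zeta_iA_i\|_{op}\ge t)\le2me^{-t^2/(2v)}$. Take $A_i=\sqrt{-1}\operatorname{ad}_{e_i}$, for which $v=4\omega$. Integrating the tail, we find that $\chi_k=(\|\operatorname{ad}_{\hat\xi_k}\|_{op}-R)_+$ satisfies

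$$
D^2\,\mathbb E\chi_k^2\le16\delta^2. \tag{21}
$$

If $\omega=0$, then $\chi_k=0$.

**Distance along a flight.** Let $\xi$ and $\hat\xi=\xi+\eta$ be the momenta on a flight adjacent to step $k$, and let $\chi$ be the corresponding excess. By bi-invariance, the distance at time $t$ equals $d(g_k,\hat g_ke^{t\hat\xi}e^{-t\xi})$. The curve in the second argument has velocity $\operatorname{Ad}_{e^{t\xi}}\eta$, whose derivative has norm $|[\hat\xi,\eta]|\le(R+\chi)|\eta|$.

For $|t|\le h$, the distance is at most $\min\{|z_k|+h|\eta|,D\}$. By (3), half its square has second derivative at most

$$
|\eta|^2+R(|z_k|+h|\eta|)|\eta|+D\chi|\eta|\le\tfrac14|z_k|^2+4R^2|\eta|^2+D^2\chi^2.
$$

Since $|\eta_{k+1}|\le|\eta_k|+h|z_k|$, this is bounded on both flights by

$$
A_k=\tfrac12|z_k|^2+8R^2|\eta_k|^2+D^2(\chi_k^2+\chi_{k+1}^2).
$$

Put $d_k=\frac12|z_k|^2$, and define $d_{-1}$ by a backward flight of both chains. Then

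$$
d_{k+1}-d_k\le h\langle z_k,\eta_{k+1}\rangle+\tfrac{h^2}2A_k,\qquad d_{k-1}-d_k\le-h\langle z_k,\eta_k\rangle+\tfrac{h^2}2A_k.
$$

**Contraction.** Use the recursion for $\eta_k$ and $b=h+O(h^2)$. The last display gives

$$
\big(d_{k+1}+\tfrac12|\eta_{k+1}|^2\big)-\big(d_k+\tfrac12|\eta_k|^2\big)\le-\gamma h|\eta_k|^2+Ch^2A_k,
$$

$$
\frac{d_{k+1}-2d_k+d_{k-1}}h\le-\tfrac h4|z_k|^2+ChR^2|\eta_k|^2+hD^2(\chi_k^2+\chi_{k+1}^2).
$$

Let $V_k=d_k+\frac12|\eta_k|^2+\theta(d_k-d_{k-1})/h$, where $\theta=c_2/R^2$ and $c_2$ is small. By (2), $|d_k-d_{k-1}|\le h|\eta_k|(|z_k|+h|\eta_k|)$. So $V_k$ is within constant factors of $|z_k|^2+|\eta_k|^2$. For $h\le c\theta$, the two inequalities above yield

$$
V_{k+1}\le(1-c\theta h)V_k+2\theta hD^2(\chi_k^2+\chi_{k+1}^2).
$$

Take expectations, use (21), and iterate. ∎

**Proof of Thm. 11.** Write $W_k=W_2(\nu_k,\nu_*)$ and $A^2=W_0^2+\delta^2$. Let $n=\lceil C_0T/h\rceil$, with $C_0$ fixed below. Since $(\kappa+R^2)\log(3\kappa)\le CT$, Lemma 10 applies. In particular, $\mathbb E|u_k|^2\le CA^2$.

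**A budget for the tracking chain.** Let $\bar W\le D$ be the supremum of $W_2(\rho,\rho_*)$ over the position marginals in its orbit up to step $n$. Smoothness of $U$ gives

$$
\|F\|_{L^2(\rho)}\le\|F\|_*+\bar W,\qquad\int U\,d(\rho-\rho_*)\le\|F\|_*\bar W+\tfrac12\bar W^2.
$$

We also have $\operatorname{KL}(\mu\|\nu_*)=\mathcal E(\mu)-\mathcal E(\nu_*)+\int U\,d(\rho-\rho_*)$. By (9) and Lemma 4(c), a budget is

$$
M=CT\big(\|F\|_*^2+\bar W^2+A^2\big).
$$

Thm. 8, whose initial term now vanishes, bounds the distance to the target at each step. Lemma 6(a) at $s=h^2$ does not cover unsmoothed marginals, but the transport argument in its proof is valid for every $s>0$. Letting $s\to0$ there shows that a flight moves the marginal by at most $h\sqrt{2M}$. Hence

$$
\bar W^2\le C\kappa^2A^2+C\kappa^2h^2\ell^2M.
$$

Since $T\ge\kappa$, the step size condition makes $\kappa^4h^2\ell^2T$ as small as we wish. Substituting and absorbing gives $M\le CT(\|F\|_*^2+\kappa^2A^2)$.

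**One block.** Combine Thm. 8 with Lemma 10 by the triangle inequality. For $k\le n$,

$$
W_k^2\le C\kappa^2e^{-ckh/(\kappa+R^2)}W_0^2+C\kappa^4h^2\ell^2T\,W_0^2+E^2,\qquad E=C\kappa\big(\sqrt T\,\|F\|_*h\ell+\delta\big).
$$

The constants in the first term do not depend on $C_0$. Choose $C_0$ so that this term is at most $W_0^2/8$ at $k=n$. Then choose the constant in the step size condition so that the second term is at most $W_0^2/8$. We obtain

$$
W_n\le\tfrac12W_0+E,\qquad W_k\le C\kappa W_0+E\quad(k\le n).
$$

**Iteration.** These estimates hold for every initial law. For $k=qn+r$ with $0\le r<n$, apply the second estimate to the first $r$ steps and the first estimate to each remaining block. This gives $W_k\le C\kappa2^{-q}W_0+3E$, which proves the theorem. ∎

## Appendix D. Proof of Thm. 12

Consider the test function

$$
\Psi(g,\xi)=U(ge^{-h\xi})-U(g)=-\int_0^h\langle F(ge^{-t\xi}),\xi\rangle\,dt.
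$$

It is $h|\xi|$-Lipschitz in $g$ and $h\|F\|_\infty$-Lipschitz in $\xi$. Put $A=\sqrt{m+\|F\|_\infty^2}$. In an optimal coupling of $\nu_*$ and $\nu_k$, first change the position while keeping the Gaussian momentum, and then change the momentum. This gives

$$
\Big|\int\Psi\,d(\nu_k-\nu_*)\Big|\le hA\,W_2(\nu_k,\nu_*).
$$

Along the sampler, $\Psi(g_k,\xi_k)=U(g_{k-1})-U(g_k)$. Let $n=\lceil1/h\rceil$, and let $W$ be the maximum in the statement. Summing over $k_0<k\le k_0+n$,

$$
n\int\Psi\,d\nu_*\le\mathbb EU(g_{k_0})-\mathbb EU(g_{k_0+n})+nhAW\le2\|F\|_\infty W+nhAW\le3nhAW.
$$

Under $dg\otimes\mathcal N$, the pair $(g,g')=(g,ge^{-h\xi})$ is exchangeable. By dominated convergence,

$$
\int\Psi\,d\nu_*=\tfrac12\,\mathbb E\Big[\big(U(g')-U(g)\big)\big(e^{-U(g)}-e^{-U(g')}\big)\Big]=(1+o(1))\,\tfrac{h^2}2\|F\|_*^2.
$$

The last two displays give the lower bound. On the $N$-fold product, both $\int\Psi\,d\nu_*$ and $\|F\|_*^2$ are multiplied by $N$, so the $o(1)$ is unchanged. ∎
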